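# Sparse coarse operators with the Galerkin convergence rate for mimetic discretizations of elliptic problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the two-level method for mimetic finite differences whose coarse matrix is a weighted graph Laplacian on the edges of the coarse polygonal mesh, and we ask how much convergence speed this sparsity must cost. On meshes of rhombi with acute angle $\theta$, weights that depend only on the edge direction give a convergence factor that is asymptotically at least $\cos\theta$, for any fixed number of smoothing steps. We prove that, nevertheless, every shape-regular, quasi-uniform planar mesh of convex polygons carries uniformly positive and bounded weights for which $\nu$ steps of a symmetric local smoother give a factor of at most $C\nu^{-\alpha}$. Here $\alpha\in(0,1]$ is the elliptic regularity index, so this is the order known for the Galerkin coarse matrix. For large $\nu$ and a weighted Richardson smoother, the bound extends to a W-cycle on uniformly regular refinements in which every coarse matrix is a graph Laplacian.

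## 1 Introduction

The mimetic finite difference (MFD) method [9] and the related virtual element method [3] discretize elliptic problems on general polygonal meshes. Their stiffness matrices couple all the vertices of a polygon, and so do the Galerkin coarse matrices. To limit the number of nonzero entries, Antonietti, Verani and Zikatanov [2] proposed a two-level method whose coarse operator couples two vertices only if they share an edge. They proved that it is a uniform preconditioner for any edge weights of the correct size. They also pointed out that the associated iteration need not be a contraction, and left the choice of the weights free.

Later solvers for polygonal meshes use a consistent coarse discretization, either on an auxiliary triangulation [23] or on agglomerated polygons [1]. Multigrid theory with non-inherited forms [8] likewise relies on an approximation property of the coarse problem. Graph Laplacian approximations of stiffness matrices are studied in [5, 18], and sparse non-Galerkin coarse operators in [14, 15, 21]. The estimates that we know for such sparsified operators rest on spectral equivalence, and do not tend to zero as the number $\nu$ of smoothing steps grows. This looks unavoidable, since a scheme with positive edge weights cannot in general be consistent [11, 22]. For the Galerkin operator, in contrast, the classical bound is $C\nu^{-\alpha}$ when the problem has $H^{1+\alpha}$ regularity [17].

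The question addressed here is whether some choice of the weights makes the sparse operator of [2] as effective as the Galerkin operator, with the same sparsity pattern and the same prolongation. We first show that rules which compute each weight from the adjacent cells fail. On meshes of rhombi the convergence factor stalls, and the iteration may diverge for every $\nu$ (Proposition 3.1). Our main result is that the answer is nevertheless positive. On every shape-regular, quasi-uniform mesh of convex polygons, and for symmetric local smoothers such as symmetric Gauss–Seidel, there are weights for which the factor is at most $C\nu^{-\alpha}$ (Theorem 5.2). The weights do not depend on $\nu$, and they are computed by a fixed-point iteration with linear cost per sweep. Theorem 5.3 gives a multilevel version. The constants are uniform in the mesh size, but we do not estimate them, and the bound gives a contraction only when $\nu$ exceeds a fixed threshold.

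Our weights oscillate on the scale of the mesh, and the underlying idea comes from homogenization. Oscillating isotropic media can imitate anisotropic ones [20], also on lattices [7], and the limits of two-point schemes are H-limits [13]. Homogenized coarse operators were used for oscillatory coefficients in [12]. We also borrow correctors with vanishing local means from [19], and Lemma 4.3 is a form of the infinitesimal rigidity of triangulated frameworks. A further step, which we call centering, is needed to pass from the exponent $\min(\alpha,1/2)$ to $\alpha$ with a prescribed prolongation.

Section 2 presents the discretization and some local estimates. Section 3 describes the two-level method and the barrier for local weights. The weights are constructed in Section 4, and convergence is proved in Section 5.

## 2 Model problem and its mimetic discretization

Let $\Omega\subset\mathbb R^2$ be a bounded, connected Lipschitz polygon, and let $0<\kappa_\star\le\kappa\le\kappa^\star$. For $f\in L^2(\Omega)$ we seek $u\in H^1_0(\Omega)$ such that
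$$a(u,\psi):=\int_\Omega\kappa\nabla u\cdot\nabla\psi=\int_\Omega f\psi\qquad\forall\psi\in H_0^1(\Omega).\tag{1}$$
We write $\|\cdot\|_0$ for the $L^2(\Omega)$ norm, $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean product and norm, and $(v,w)_Z=(Zv,w)$.

**Assumption 1.** For some $\alpha\in(0,1]$, the solution of (1) satisfies $\|u\|_{H^{1+\alpha}}\le C\|f\|_{H^{-1}}^{1-\alpha}\|f\|_0^\alpha$ for all $f\in L^2(\Omega)$.

For constant $\kappa$, this holds with $\alpha=1$ on convex polygons and with some $\alpha>1/2$ on all Lipschitz polygons [16]. It holds with some $\alpha>0$ when $\kappa$ is piecewise constant on a fixed polygonal partition [6].

The constants hidden in $\lesssim$, $\simeq$ and $O(\cdot)$ may depend on $\Omega$, $\kappa_\star$, $\kappa^\star$ and the constants in Assumptions 1–3. They never depend on the mesh size, on $\nu$, or on the number of levels.

### 2.1 Domain partitioning

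Let $\Omega_H$ be a conforming partition of $\Omega$ into convex polygons of diameter at most $H$, with vertex set $\mathcal N_H$ and edge set $\mathcal E_H$.

**Assumption 2.** Every polygon has at most $N_s$ edges, each of length at least $c_\star H$, and has area at least $c_\star H^2$.

As in [2], the fine mesh $\Omega_h$ is obtained by joining the average $x_E$ of the vertices of each polygon $E$ to its edge midpoints. Its cells are quadrilaterals, and $\mathcal N_H\subset\mathcal N_h$. Let $V_H$ and $V_h$ be the spaces of vertex vectors that vanish on $\partial\Omega$.

The prolongation $P$ keeps the values on $\mathcal N_H$. It assigns to a midpoint the average of the two endpoint values, and to $x_E$ the average of the vertex values of $E$. It reproduces affine functions and maps $V_H$ into $V_h$. We denote by $P^T$ the transpose of $P:V_H\to V_h$.

We call a conforming triangulation of $\Omega$ *regular* if its triangles have diameter $\lesssim H$ and area $\gtrsim H^2$. For triangulations we speak of *nodes* and *sides*. Cutting each fine cell along its diagonal through $x_E$ gives a regular triangulation $\mathcal T_h$, because $x_E$ has distance at least $c_\star H/N_s$ from the line through any edge of $E$. For a fine vector $v$, let $\hat v$ be its piecewise linear interpolant on $\mathcal T_h$. With $\delta_e\phi$ the difference of $\phi$ along $e$, we have
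$$|\phi|_1^2:=\sum_{e\in\mathcal E_H}(\delta_e\phi)^2\simeq\|\nabla\widehat{P\phi}\|_0^2 .\tag{2}$$

### 2.2 Mimetic finite difference discretization

Suppose that $\kappa$ takes a constant value $\kappa_E$ on each $E\in\Omega_h$. The MFD form of [2, 9] is
$$(A_hv,w)=a_h(v,w)=\sum_{E\in\Omega_h}\Big(\frac{\kappa_E}{|E|}\int_E\nabla\hat v\cdot\int_E\nabla\hat w+s_E\,(\Pi_Ev,\Pi_Ew)\Big).$$
Here $\Pi_E$ is the Euclidean projection of the vertex values on $E$ onto the orthogonal complement of the affine functions. The factor $s_E\simeq1$ is the trace of the matrix of the first term.

### 2.3 Local estimates

Let $\mathcal T$ be regular, let $S(\mathcal T)$ be the space of continuous piecewise linear functions, and let $S_0(\mathcal T)=S(\mathcal T)\cap H_0^1(\Omega)$. We set
$$J(U)^2=H^2\sum_\sigma[\partial_{\mathbf n}U]_\sigma^2,$$
the sum of the squared jumps of the normal derivative over the interior sides.

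A family of linear functionals $L_p$ on $S(\mathcal T)$ is *local* if $|L_pU|\lesssim\max_{\mathcal B_p\cap\overline\Omega}|U|$. Here the $\mathcal B_p$ are discs of radius $\lesssim H$, and any disc of radius $H$ meets $O(1)$ of them.

**Lemma 2.1.** *Let $\{L_p\}$ be local and $U\in S(\mathcal T)$.*

1. *If every $L_p$ vanishes on constants, then $\sum_p|L_pU|^2\lesssim\|\nabla U\|_0^2$.*
2. *If every $L_p$ vanishes on affine functions, then $\sum_p|L_pU|^2\lesssim J(U)^2$.*
3. *For all $u\in H^{1+\alpha}(\Omega)$, $J(U)\lesssim\|\nabla(U-u)\|_0+H^\alpha\|u\|_{H^{1+\alpha}}$. In particular, $J(U)\lesssim\|\nabla U\|_0$.*

*Proof.* Since $\Omega$ is Lipschitz, $\mathcal B_p\cap\overline\Omega$ is covered by a patch of $O(1)$ triangles connected through their sides. These patches have bounded overlap. For (1), subtract from $U$ its value at one point of the patch. For (2), subtract the affine function that equals $U$ on one triangle. The gradient changes by $\pm[\partial_{\mathbf n}U]_\sigma\mathbf n$ across $\sigma$, so the remainder is bounded by $CH\sum|[\partial_{\mathbf n}U]_\sigma|$, with the sum taken over the patch.

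For (3), note that $H|[\partial_{\mathbf n}U]_\sigma|\lesssim\inf_{c\in\mathbb R^2}\|\nabla U-c\|_{L^2}$ on the two triangles sharing $\sigma$. Apply the Poincaré inequality in $H^\alpha$ to $\nabla u$ on this pair, and sum. ∎

Applying the first two statements to point values, one in each triangle, gives $L^2$ estimates with an additional factor $H$.

**Lemma 2.2.** *For $v,w\in V_h$,*
$$a_h(v,v)\simeq\|\nabla\hat v\|_0^2,\qquad|a_h(v,w)-a(\hat v,\hat w)|\lesssim J(\hat v)J(\hat w).$$

*Proof.* On a cell $E$, the bound $a_h(v,v)\lesssim\|\nabla\hat v\|^2_{L^2(E)}$ is immediate. Conversely, $v$ is the sum of $\Pi_Ev$ and an affine function, whose gradient differs from the mean of $\nabla\hat v$ by $O(H^{-1}\|\Pi_Ev\|)$. This gives the reverse bound.

The two local forms agree when one argument is affine. We may therefore subtract from $\hat v$ and $\hat w$ the affine functions that equal them on one of the two triangles of $E$. What remains is controlled by the jumps across the diagonal. ∎

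## 3 The two-level method

Given weights $b_e>0$, the sparse coarse operator is
$$(B\phi,\chi)=b(\phi,\chi)=\sum_{e\in\mathcal E_H}b_e\,\delta_e\phi\,\delta_e\chi .$$
We also use $b$ for vectors that do not vanish on $\partial\Omega$. We apply the method of [2] directly to the mimetic system $A_hu_h=f_h$.

> **Algorithm 1 (two-level iteration).**
> 1. Repeat $\nu$ times: $u_h\leftarrow u_h+R(f_h-A_hu_h)$.
> 2. Correct: $u_h\leftarrow u_h+PB^{-1}P^T(f_h-A_hu_h)$.
> 3. Repeat step 1.

The error propagation operator
$$\mathsf E_\nu=(I-RA_h)^\nu(I-PB^{-1}P^TA_h)(I-RA_h)^\nu$$
is self-adjoint in $(\cdot,\cdot)_{A_h}$ under the following assumption.

**Assumption 3.** The smoother $R$ is symmetric, and $(A_hv,v)\le(R^{-1}v,v)\simeq\|v\|^2$ for all $v\in V_h$. The entries of $R^{-1}$ vanish for pairs of vertices more than $CH$ apart.

Write $A_h=L+D+L^T$ with $D$ diagonal and $L$ strictly lower triangular. The damped Jacobi smoother $R^{-1}=4D$ satisfies Assumption 3. So does the symmetric Gauss–Seidel smoother $R^{-1}=(D+L)D^{-1}(D+L^T)$, which dominates both $A_h$ and $D/4$.

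### 3.1 A barrier for local weights

Let $\Omega$ be the rhombus spanned by unit vectors $d_1,d_2$ that form an angle $\theta\in(0,\pi/2)$. Let $\kappa=1$, and divide $\Omega$ into congruent rhombi similar to it. Consider any rule that computes $b_e$ from the two adjacent cells and is invariant under translations and dilations. It gives one weight $b_j$ to all interior edges parallel to $d_j$.

**Proposition 3.1.** *Let $b_1,b_2>0$ be independent of $H$, and let $K_1,K_2$ be the eigenvalues of $K=(b_1d_1d_1^T+b_2d_2d_2^T)/\sin\theta$. For every $\nu$ and every smoother satisfying Assumption 3,*
$$\liminf_{H\to0}\|\mathsf E_\nu\|_{A_h}\ge\max_j|1-K_j^{-1}|\ge\cos\theta .$$

*Proof.* Take a nonzero $\zeta\in C_c^\infty(\Omega)$ and put $\psi=-\operatorname{div}(K\nabla\zeta)$. Let $v\in V_h$ sample $\psi$, and let $\phi\in V_H$ sample $-\Delta\zeta$. Denote by $m$ the area of a coarse cell. The stencils are translation invariant and symmetric, and $a_h$ is exact on affine functions. Taylor expansion therefore gives, entry by entry,
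$$A_hv=-\tfrac m4\Delta\psi+O(H^3),\qquad P^TA_hv=-m\Delta\psi+O(H^3),\qquad B\phi=-m\Delta\psi+O(H^3).$$
Since $\lambda_{\min}(B)\gtrsim H^2$, it follows that $\|P^TA_hv-B\phi\|_{B^{-1}}\to0$. Moreover,
$$\|v-(I-RA_h)^\nu v\|_{A_h}\lesssim\nu\|A_hv\|\to0,$$
and $PB^{-1}P^TA_h$ is uniformly bounded by (2). Hence
$$\frac{(\mathsf E_\nu v,v)_{A_h}}{(v,v)_{A_h}}\longrightarrow1-\frac{\int_\Omega\Delta\psi\,\Delta\zeta}{\int_\Omega|\nabla\psi|^2}.$$
Let $\zeta$ be a fixed cutoff function times $\cos(N\xi_j\cdot x)$, where $\xi_j$ is an eigenvector of $K$. As $N\to\infty$, the right-hand side tends to $1-K_j^{-1}$. Finally,
$$\max_j|1-K_j^{-1}|\ge\frac{|K_1-K_2|}{K_1+K_2}=\Big(1-\frac{4b_1b_2\sin^2\theta}{(b_1+b_2)^2}\Big)^{1/2}\ge\cos\theta.\qquad∎$$

For instance, assembling the weights $\kappa_E|E|/|e|^2$ of [2] gives $b_1=b_2=2\sin\theta$ and $K_{1,2}=2(1\pm\cos\theta)$. If $\cos\theta>3/4$, then for each $\nu$ Algorithm 1 diverges on all sufficiently fine meshes. This does not affect its use as a preconditioner.

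**Remark 3.2.** Breaking the translation symmetry changes the picture. On the lattice $\mathbb Zd_1+\mathbb Zd_2$, let $\beta>1$ solve $\beta+\beta^{-1}=2\cot(\theta/2)$. At $x=id_1+jd_2$, take the upper sign if $i+j$ is even and the lower sign otherwise. Give the edges from $x$ to $x+d_1$ and $x+d_2$ the weight $\beta^{\pm1}$, and set
$$y(x)=x\pm\frac{\beta-\beta^{-1}}{4(\beta+\beta^{-1})}(d_1+d_2).$$
A direct computation shows that $y$ is discretely harmonic, and that the mean of $\sum_eb_e\,\delta_ey\,(\delta_ey)^T$ per unit area is the identity. The weights thus imitate the Laplacian at slightly displaced points. The next section produces such weights on general meshes.

## 4 Construction of the weights

The construction takes as input a *mass* $\mu\in V_H$. This is either $\mu=P^TR^{-1}\mathbf 1$, where $\mathbf 1\in V_h$ equals one at all interior vertices, or any vector with $\mu\simeq1$ at the interior vertices. In both cases $|\mu|\lesssim1$. We write $\mu(C)=\sum_{x\in C}\mu(x)$.

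We shall fix three large constants $M$, $k$ and $\Lambda$, in this order. Once one of them is fixed, hidden constants may depend on it. Throughout this section $H\le H_0:=1/(2Mk)$.

### 4.1 Clusters

Every polygonal domain has a conforming triangulation all of whose angles are acute [4, 10]. Fix one for $\Omega$, and let $\mathcal T^n$ be obtained by dividing each of its triangles into $n^2$ similar ones. Choose a multiple $n$ of $k$ with $MH\le1/n\le2MH$. Let $z_i^0$ be the nodes of $\mathcal T^n$, let $\lambda_i$ be the hat functions, and put
$$D_i=\{x\in\overline\Omega:\lambda_i(x)\ge\lambda_j(x)\ \text{for all } j\}.$$

**Lemma 4.1.** *For $M$ large enough, $\mathcal N_H$ can be partitioned into clusters $C_i$, one for each node, such that:*

- *(C1) $C_i$ is connected in the mesh graph and lies within distance $k_0H$ of $D_i$, with $k_0$ independent of $M$;*
- *(C2) $C_i$ contains a boundary vertex if and only if $z_i^0\in\partial\Omega$;*
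- *(C3) distinct clusters $C_i$ and $C_j$ are joined by an edge if and only if $z_i^0z_j^0$ is a side;*
- *(C4) $\mu(C_i)\gtrsim1$ for every interior node.*

*Proof.* Put $\delta=H\max_i\|\nabla\lambda_i\|_\infty\simeq1/M$. Each $\lambda_i$ varies by at most $\delta$ on each polygon. We use repeatedly that the vertices of the closed polygons meeting a connected subset of $\overline\Omega$ form a connected subgraph.

The set $D_i'=\{\lambda_i\ge\lambda_j+3\delta\ \text{for all } j\ne i\}$ is star-shaped with respect to $z_i^0$. Let the *core* $C_i'$ consist of the vertices of the polygons that meet $D_i'$. Each core is connected. On $C_i'$ we have $\lambda_i\ge\lambda_j+\delta$ for $j\neq i$, so the cores are disjoint and $C_i'\subset D_i$.

If a vertex $x$ lies in $D_i$, then $x+3\delta(z_i^0-x)\in D_i'$. The segment between these two points lies in $\overline\Omega$ and has length $O(H)$, uniformly in $M$. Hence every vertex is at most $k_0$ edges away from some core, with $k_0$ independent of $M$.

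Start from $C_i=C_i'$, and process the remaining vertices in order of their graph distance from the union of the cores. Put each one into the cluster of a neighbour that is one step closer. This gives (C1). For large $M$ it also gives
$$\lambda_i\ge\tfrac13-k_0\delta>\delta\quad\text{on }C_i.\tag{3}$$

An interior hat function vanishes on $\partial\Omega$, so its cluster contains no boundary vertex. A boundary node lies on a boundary edge, whose endpoints belong to its core. This proves (C2).

If an edge joins $C_i$ and $C_j$, then by (3) both $\lambda_i$ and $\lambda_j$ are positive at its endpoints, so $z_i^0z_j^0$ is a side. Conversely, consider the vertices of the polygons that meet a side $z_i^0z_j^0$. All other hat functions are at most $\delta$ there, so these vertices lie in $C_i\cup C_j$. They form a connected subgraph that meets both cores, and (C3) follows.

Property (C4) is clear if $\mu\simeq1$. Otherwise, let $p$ be the prolongation of the indicator vector of $C_i$, so that
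$$\mu(C_i)=(R^{-1}p,p)+(R^{-1}(\mathbf 1-p),p).$$
By (C1), $p$ equals the indicator of $D_i$ outside an $O(H)$-neighbourhood of $\partial D_i$. This neighbourhood contains $O(M)$ fine vertices, while $D_i$ contains at least $cM^2$. Assumption 3 now gives $\mu(C_i)\ge c'M^2-CM$, which is at least one for large $M$. ∎

We fix $M$. Each cluster then has $O(1)$ vertices and lies within distance $O(H)$ of its node.

### 4.2 Centering

We call the triangles $\Delta$ of $\mathcal T^{n/k}$ *blocks*. Assign each interior node of $\mathcal T^n$ to one closed block that contains it. Let $I_\Delta$ be the resulting index sets, and put $C_\Delta=\bigcup_{i\in I_\Delta}C_i$.

**Lemma 4.2.** *For $k$ large enough, the nodes can be moved by $O(H)$ to positions $z_i$ so that $\mathcal T^n$ becomes a regular, uniformly acute triangulation $\mathcal T$ of $\Omega$, and*
$$\sum_{i\in I_\Delta}\sum_{x\in C_i}\mu(x)(z_i-x)=0\qquad\text{for every block }\Delta.\tag{4}$$

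*Proof.* Let $\beta_\Delta$ be the product of the three barycentric coordinates of $\Delta$. Keep the boundary nodes fixed. For $i\in I_\Delta$, set $z_i=z_i^0+\beta_\Delta(z_i^0)p_\Delta$, where
$$p_\Delta=\frac{\sum_{i\in I_\Delta}\sum_{x\in C_i}\mu(x)(x-z_i^0)}{\sum_{i\in I_\Delta}\mu(C_i)\beta_\Delta(z_i^0)}.$$
Then (4) holds. For $k\ge3$ the numerator is $O(k^2H)$, and the denominator is $\gtrsim k^2$ by (C4). Thus $|p_\Delta|\lesssim H$, uniformly in $k$.

The piecewise linear displacement vanishes on the boundary of each block and has gradient $O(1/k)$. For large $k$ it therefore defines a homeomorphism of each block onto itself, which changes all angles by $O(1/k)$. ∎

We fix $k$ and write $S=S(\mathcal T)$, $S_0=S_0(\mathcal T)$ and $U_i=U(z_i)$. By the cotangent formula and acuteness,
$$a(U,U)=\sum_{ij}\omega_{ij}(U_i-U_j)^2\qquad\forall U\in S,\qquad\text{with }\omega_{ij}\simeq1,\tag{5}$$
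where the sum runs over the sides of $\mathcal T$.

For a coarse vector $\phi$, define $Q\phi\in S$ as follows. At an interior node, $(Q\phi)_i=\mu(C_i)^{-1}\sum_{x\in C_i}\mu(x)\phi(x)$. At a boundary node, $(Q\phi)_i$ is the value of $\phi$ at a fixed boundary vertex of $C_i$. Then $Q$ preserves constants and maps $V_H$ into $S_0$. Lemma 2.1(1), applied to $\widehat{P\phi}$, gives
$$\|\nabla Q\phi\|_0+H^{-1}\|\widehat{P\phi}-Q\phi\|_0\lesssim|\phi|_1.\tag{6}$$

### 4.3 A fixed-point equation for the weights

We put a large weight $\Lambda$ inside the clusters, so that they act almost as single nodes of $\mathcal T$. The error caused by a finite $\Lambda$ is then absorbed in the weights between the clusters. The next lemma makes this possible. All the forms involved are invariant under dilations, so in the two proofs below we scale lengths to have $H=1$.

**Lemma 4.3.** *Consider a patch of $O(1)$ triangles of $\mathcal T$ connected through their sides. Let $q(U)$ be a quadratic form in the gradients of $U$ on these triangles. Then*
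$$q(U)=\sum_{ij}\rho_{ij}(U_i-U_j)^2+q'(U),$$
*where the sum runs over the sides of the patch, and $q'$ is a quadratic form in the jumps $[\partial_{\mathbf n}U]_\sigma$ inside the patch. The coefficients on the right depend linearly and boundedly on those of $q$.*

*Proof.* A quadratic form in the gradient on a single triangle is a combination of the three squares $(U_i-U_j)^2$.

Let $G$ be the gradient on one fixed triangle. Every other gradient is $G$ plus a linear combination of jumps. Up to forms in the jumps, $q$ is therefore a quadratic form in $G$ plus terms $(G\cdot m)[\partial_{\mathbf n}U]_\sigma$ with $m\in\mathbb R^2$.

In such a term we may replace $G$ by the mean of the gradients $G^\pm$ on the two sides of $\sigma$, again up to a form in the jumps. Write $m=m_1\mathbf t+m_2\mathbf n$, with $\mathbf t$ tangent to $\sigma$. Since $G^+\cdot\mathbf t=G^-\cdot\mathbf t$,
$$\Big(\frac{G^++G^-}2\cdot m\Big)\,(G^+-G^-)\cdot\mathbf n=\Psi(G^+)-\Psi(G^-),$$
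where $\Psi(G)=m_1(G\cdot\mathbf t)(G\cdot\mathbf n)+\frac{m_2}2(G\cdot\mathbf n)^2$. Each term on the right involves a single triangle. ∎

Let $X=\{\chi\in V_H:Q\chi=0\}$. This space is the direct sum of subspaces $X_i$ supported on the clusters. For each node, fix a triangle containing it, and let $G_iU$ be the gradient of $U$ on that triangle. Given $\xi\in X^2$, define
$$(YU)(x)=U_i+G_iU\cdot\xi(x),\qquad x\in C_i.\tag{7}$$
By (C2), $Y$ maps $S_0$ into $V_H$, and $QYU=U$ for $U\in S_0$.

**Proposition 4.4.** *There are weights $b_e\simeq1$ and a field $\xi\in X^2$ with $|\xi|\lesssim H$ such that, for all $U\in S_0$ and $\phi\in V_H$,*
$$|b(YU,YU)-a(U,U)|\lesssim J(U)^2,\tag{8}$$
$$|b(YU,\phi)-a(U,Q\phi)|\lesssim J(U)\,|\phi|_1.\tag{9}$$

*Proof.* **Step 1: the unknowns.** Let $t=(t_{ij})$ be a vector indexed by the sides of $\mathcal T$. By (C3), the clusters at the two ends of a side are joined by $n_{ij}\ge1$ edges, and no other edges join distinct clusters. Give each of these edges the weight $t_{ij}/n_{ij}$, and give the weight $\Lambda$ to all edges inside clusters. Then $b=\Lambda b^0+b^t$, where $b^0$ has unit weights inside the clusters.

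The form $b^0$ is block diagonal. By (C1), (C2) and (C4),
$$\|\chi\|^2\lesssim b^0(\chi,\chi)\qquad\forall\chi\in X.\tag{10}$$
Write $\xi=\Lambda^{-1}\zeta$. Let $\bar z(x)=z_i$ for $x\in C_i$, and put $y=\bar z+\xi$.

**Step 2: the equation for $\zeta$.** We require, for both components of $y$,
$$b(y,\chi)=0\qquad\forall\chi\in X.\tag{11}$$
Since $b^0(\bar z,\cdot)=0$, this reads $\zeta=F(t,\zeta)$, where $F(t,\zeta)\in X^2$ solves
$$b^0(F,\chi)=-b^t(\bar z+\Lambda^{-1}\zeta,\chi)\qquad\forall\chi\in X.$$
This problem splits into one system of bounded size per cluster. Suppose that $\|t\|_\infty\le2\|\omega\|_\infty$ and $\|\zeta\|_\infty\le\Lambda$. Then (10) gives $\|F\|_\infty\le c_1$, with $c_1$ independent of $\Lambda$. For two such pairs it gives
$$\|F(t,\zeta)-F(t',\zeta')\|_\infty\lesssim\|t-t'\|_\infty+\Lambda^{-1}\|\zeta-\zeta'\|_\infty.\tag{12}$$

**Step 3: the equation for $t$.** Inserting (7) into $b$, we get
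$$b(YU,YU)=\sum_{ij}t_{ij}(U_i-U_j)^2+\Lambda^{-1}\sum_eq_e(U).$$
For an edge inside $C_i$, $q_e=(G_iU\cdot\delta_e\zeta)^2$. For an edge from $x\in C_i$ to $x'\in C_j$,
$$q_e=\frac{t_{ij}}{n_{ij}}\big(2(U_i-U_j)\eta_e+\Lambda^{-1}\eta_e^2\big),\qquad\eta_e=G_iU\cdot\zeta(x)-G_jU\cdot\zeta(x').$$
Apply Lemma 4.3 to each $q_e$, on the patch of triangles around the one or two nodes involved. The result is
$$b(YU,YU)=\sum_{ij}\big(t_{ij}+\Lambda^{-1}\rho_{ij}(t,\zeta)\big)(U_i-U_j)^2+q'(U).\tag{13}$$
Here $q'$ is a sum of local quadratic forms in the jumps. Each $\rho_{ij}$ is a polynomial of degree at most three in $O(1)$ entries of $(t,\zeta)$, with coefficients bounded uniformly in $\Lambda\ge1$. In view of (5), we require $t=\omega-\Lambda^{-1}\rho(t,\zeta)$.

**Step 4: solving both equations.** Consider the map
$$\Phi(t,\zeta)=\big(\omega-\Lambda^{-1}\rho(t,\zeta),\,F(t,\zeta)\big)$$
on the set of pairs with $\|t-\omega\|_\infty\le\frac12\min\omega_{ij}$, $\zeta\in X^2$ and $\|\zeta\|_\infty\le c_1$. On this set, $\rho$ is bounded and Lipschitz in the maximum norm, uniformly in $\Lambda$. Hence $\Phi$ maps the set into itself for large $\Lambda$. By (12), its Lipschitz constant in the norm $\max(\|t\|_\infty,\Lambda^{-1/2}\|\zeta\|_\infty)$ is $O(\Lambda^{-1/2})$.

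Fix $\Lambda$ so that this constant is at most $1/2$, and let $(t,\zeta)$ be the fixed point. Then $b_e\simeq1$, and (11) holds. Polarizing (13) gives
$$|b(YU,YW)-a(U,W)|\lesssim J(U)J(W)\qquad\forall U,W\in S,\tag{14}$$
which contains (8).

**Step 5: proof of (9).** Put $W=Q\phi$ and $\chi=\phi-YW\in X$. By (6), (14) and Lemma 2.1(3), we have $J(W)+|YW|_1\lesssim|\phi|_1$. Then (10) gives $\|\chi\|\lesssim|\phi|_1$.

Split $\chi=\sum_i\chi_i$ with $\chi_i\in X_i$. If $U$ is affine, then $YU=U\circ y$, and $b(YU,\chi_i)=0$ by (11). The functionals $U\mapsto b(YU,\chi_i)/\|\chi_i\|$, for $\chi_i\neq0$, are local. Lemma 2.1(2) therefore gives
$$|b(YU,\chi)|\lesssim J(U)\|\chi\|.$$
Adding (14) proves (9). ∎

## 5 Convergence results

The following lemma compares the fine and the coarse solves with the same continuous problem. We allow a general fine operator, in view of the multilevel method.

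Let $A$ be symmetric on $V_h$ with $(Av,v)\simeq\|\nabla\hat v\|_0^2$, and let $R$ satisfy Assumption 3 with $A$ in place of $A_h$. Given $v\in V_h$ with $\|v\|_A=1$, put
$$r=A(I-RA)^\nu v.$$
Define $f\in S_0(\mathcal T_h)$ by $\int_\Omega f\hat w=(r,w)$ for all $w\in V_h$, and let $u$ solve (1).

**Lemma 5.1.** *Each of the following quantities equals $a(u,u)+O(\nu^{-\alpha})$:*

1. *$(A_h^{-1}r,r)$;*
2. *$(B^{-1}P^Tr,P^Tr)$, if $B$ is constructed as in Section 4 with a mass proportional to $P^TR^{-1}\mathbf 1$;*
3. *$(B^{-1}r,r)$, if $\Omega_h$ satisfies Assumption 2 and $B$ is constructed on $\Omega_h$ with a mass $\mu\simeq1$ proportional to $R^{-1}\mathbf 1$.*

*Proof.* Put $g=Rr$ and $\varepsilon=\nu^{-\alpha/2}$. The operator $RA$ is $A$-self-adjoint with spectrum in $(0,1]$, and $\tau(1-\tau)^\nu\le1/\nu$ on $[0,1]$. Hence
$$\|g\|_A\le\nu^{-1},\qquad\|g\|^2\simeq\|r\|^2\simeq(Rr,r)\le(2\nu)^{-1}.\tag{15}$$
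It follows that $H\|f\|_0\lesssim\|r\|\lesssim\varepsilon$. The $L^2$ projection onto $S_0(\mathcal T_h)$ is $H^1$-stable by quasi-uniformity, and $|(r,w)|\le\|w\|_A$. Thus $\|f\|_{H^{-1}}\lesssim1$, and Assumption 1 gives
$$H^\alpha\|u\|_{H^{1+\alpha}}\lesssim(H\|f\|_0)^\alpha\lesssim\varepsilon.$$

Let $U$ be the Ritz projection of $u$ on any regular triangulation. Then $\|\nabla(u-U)\|_0\lesssim\varepsilon$. Galerkin orthogonality and Lemma 2.1(3) give
$$\int_\Omega fU=a(U,U)=a(u,u)+O(\varepsilon^2),\qquad J(U)\lesssim\varepsilon,\qquad\|\nabla U\|_0\lesssim1.\tag{16}$$
We shall use the identity
$$(Z^{-1}\varrho,\varrho)=2(\varrho,\phi)-(Z\phi,\phi)+\|\varrho-Z\phi\|_{Z^{-1}}^2,\tag{17}$$
valid for any symmetric positive definite $Z$ and any vectors $\varrho,\phi$.

*Proof of (1).* Take $Z=A_h$ and $\varrho=r$, and let $\hat\phi$ be the Ritz projection on $\mathcal T_h$. By (16) and Lemma 2.2, both $(r,\phi)$ and $(A_h\phi,\phi)$ equal $a(u,u)+O(\varepsilon^2)$. Moreover,
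$$|(r-A_h\phi,w)|=|a(\hat\phi,\hat w)-a_h(\phi,w)|\lesssim\varepsilon\|w\|_{A_h}.$$
The claim follows from (17).

*Proof of (2).* Multiplying $\mu$ by a positive constant does not change the construction, so we take $\mu=P^TR^{-1}\mathbf 1$. Let $U\in S_0$ be the Ritz projection on $\mathcal T$, and apply (17) with $Z=B$, $\varrho=P^Tr$ and $\phi=YU$.

By (8) and (16), $(B\phi,\phi)=a(u,u)+O(\varepsilon^2)$. For $\chi\in V_H$ we have $a(U,Q\chi)=\int_\Omega fQ\chi$, so
$$(P^Tr-B\phi,\chi)=\int_\Omega f\,(\widehat{P\chi}-Q\chi)+\big[a(U,Q\chi)-b(YU,\chi)\big].$$
By (6) and (9), this is $O(\varepsilon|\chi|_1)$. The last term of (17) is therefore $O(\varepsilon^2)$. It remains to prove that
$$(r,PYU)=\int_\Omega fU+O(\varepsilon^2).\tag{18}$$

Let $U_H\in V_H$ be the vector of values of $U$ on $\mathcal N_H$, and put $d=YU-U_H$. The map $U\mapsto\widehat{PU_H}$ reproduces affine functions, so Lemma 2.1(2) yields
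$$\Big|(r,PU_H)-\int_\Omega fU\Big|\le\|f\|_0\|\widehat{PU_H}-U\|_0\lesssim H\|f\|_0J(U)\lesssim\varepsilon^2.$$
Also $\|d\|\lesssim\|\nabla U\|_0\lesssim1$ by Lemma 2.1(1).

We now estimate $(r,Pd)=(P^TR^{-1}g,d)$. Choose one vertex $x_\Delta$ in each $C_\Delta$. For $x\in C_\Delta$, set $x^*=x_\Delta$. For $x$ in a boundary cluster, let $x^*$ be a boundary vertex of that cluster, so that $g(x^*)=0$.

The matrix $P^TR^{-1}$ has bounded entries, range $O(H)$, and row sums $\mu$. Hence the quantities
$$(P^TR^{-1}g)(x)-\mu(x)g(x^*)=\sum_{x'}(P^TR^{-1})_{xx'}\big(g(x')-g(x^*)\big)$$
are local functionals of $\hat g$ that vanish on constants. Lemma 2.1(1) gives
$$(r,Pd)=\sum_\Delta g(x_\Delta)L_\Delta U+O(\|g\|_A\|d\|),\qquad L_\Delta U:=\sum_{x\in C_\Delta}\mu(x)d(x).$$
Since $\xi\in X^2$, we have
$$L_\Delta U=\sum_{i\in I_\Delta}\sum_{x\in C_i}\mu(x)\big(U(z_i)-U(x)\big).$$
By the centering condition (4), these local functionals vanish on affine functions. Lemma 2.1(2), (15) and (16) now give
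$$|(r,Pd)|\lesssim\|g\|J(U)+\|g\|_A\lesssim\nu^{-(1+\alpha)/2}+\nu^{-1}\lesssim\varepsilon^2.$$
This proves (18).

*Proof of (3).* The proof of (2), including (6), used only that $P$ is local and bounded, retains the vertex values, reproduces affine functions and satisfies (2). It therefore applies with $\Omega_h$ in place of $\Omega_H$ and the identity in place of $P$. ∎

We can now prove the main result.

**Theorem 5.2.** *Under Assumptions 1–3, there are weights $b_e\simeq1$ on the edges of $\Omega_H$, independent of $\nu$, such that Algorithm 1 satisfies*
$$\|\mathsf E_\nu\|_{A_h}\lesssim\nu^{-\alpha}\qquad\forall\nu\ge1.$$
*In particular, the factor is $O(1/\nu)$ when $\Omega$ is convex and $\kappa$ is constant.*

*Proof.* If $H\le H_0$, take the weights of Section 4 with $\mu=P^TR^{-1}\mathbf 1$. For $\|v\|_{A_h}=1$, parts (1) and (2) of Lemma 5.1 with $A=A_h$ give
$$(\mathsf E_\nu v,v)_{A_h}=(A_h^{-1}r,r)-(B^{-1}P^Tr,P^Tr)=O(\nu^{-\alpha}).$$
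Since $\mathsf E_\nu$ is self-adjoint, this bounds its norm.

If $H>H_0$, take $b_e=1$. The coarse correction is bounded by (2), and $\lambda_{\min}(RA_h)\gtrsim H_0^2$. The smoothing steps alone then give exponential decay in $\nu$. ∎

Without centering, the estimate $|(r,Pd)|\lesssim\|r\|\|d\|$ would give only $\nu^{-\min(\alpha,1/2)}$.

Each evaluation of the contraction $\Phi$ costs $O(\#\mathcal N_H)$ operations. A relative error $\eta\le1/2$ in the weights changes $(B^{-1}P^Tr,P^Tr)$, and hence $\|\mathsf E_\nu\|_{A_h}$, by $O(\eta)$. Thus $O(1+\log\nu)$ sweeps suffice. The auxiliary triangulation and the clusters are needed only in this setup phase.

### 5.1 The multilevel method

Let $\Omega_0,\dots,\Omega_L$ be successive refinements, with prolongations $P_\ell$ from level $\ell-1$ to level $\ell$. Suppose that they all satisfy Assumption 2 with the same constants, each with its own mesh size. Define
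$$\mu_L=\mathbf 1,\qquad\mu_{\ell-1}=\tfrac14P_\ell^T\mu_\ell .$$
On quadrilaterals, repeated prolongation samples bilinear functions. So for $\ell\ge1$, $\mu_\ell(x)$ is $4^{\ell-L}$ times the sum of the values of a bilinear hat function on a uniform $2^{L-\ell}\times2^{L-\ell}$ grid in each cell at $x$. Hence $\mu_\ell\simeq1$ at interior vertices. The same bound follows for $\mu_0$ from its definition.

Let $A_L$ be the MFD matrix on $\Omega_L$. For $\ell<L$, let $A_\ell$ be the graph Laplacian of Section 4 on $\Omega_\ell$ with mass $\mu_\ell$, or the one with unit weights if the mesh size exceeds $H_0$. Use the smoothers $R_\ell^{-1}=\vartheta\operatorname{diag}(\mu_\ell)$, with a constant $\vartheta\simeq1$ so large that $A_\ell\le R_\ell^{-1}$ on all levels.

The W-cycle replaces the coarse solve in Algorithm 1 by two recursive cycles, and solves exactly on level $0$. Let $\mathsf W_\ell$ be its error propagation operator.

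**Theorem 5.3.** *In this setting, and under Assumption 1, there are $C$ and $\nu_0$ independent of $L$ such that $\|\mathsf W_L\|_{A_L}\le C\nu^{-\alpha}<1$ for all $\nu\ge\nu_0$.*

*Proof.* We have $R_\ell^{-1}\mathbf 1=\vartheta\mu_\ell$ and $P_\ell^TR_\ell^{-1}\mathbf 1=4\vartheta\mu_{\ell-1}$. We may therefore combine part (2) of Lemma 5.1 with part (1) if $\ell=L$, and with part (3) if $\ell<L$. Pairs of levels whose coarse mesh size exceeds $H_0$ are treated as in Theorem 5.2. Thus every two-level operator $\mathsf E_\nu^\ell$ has norm at most $\eta:=C'\nu^{-\alpha}$.

Let $\|v\|_{A_\ell}=1$, $\tilde v=(I-R_\ell A_\ell)^\nu v$ and $\pi=A_{\ell-1}^{-1}P_\ell^TA_\ell\tilde v$. Then
$$(\mathsf W_\ell v,v)_{A_\ell}=(\mathsf E_\nu^\ell v,v)_{A_\ell}+\|\mathsf W_{\ell-1}\pi\|_{A_{\ell-1}}^2,$$
and
$$\|\pi\|_{A_{\ell-1}}^2=\|\tilde v\|_{A_\ell}^2-(\mathsf E_\nu^\ell v,v)_{A_\ell}\le1+\eta.$$
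Since $\mathsf W_\ell$ is self-adjoint, $\|\mathsf W_\ell\|\le\eta+(1+\eta)\|\mathsf W_{\ell-1}\|^2$. If $\eta\le1/5$, induction from $\mathsf W_0=0$ gives $\|\mathsf W_\ell\|\le2\eta$ on all levels. ∎

## 6 Conclusions

On shape-regular, quasi-uniform planar meshes of convex polygons, restricting the coarse operator to the mesh edges costs nothing in the order of the two-level convergence bound, provided that the weights are chosen appropriately. On meshes of non-square rhombi, fixed weights that respect the translation symmetry cannot achieve this.

The result concerns the order in $\nu$. Our construction uses large constants $M$, $k$ and $\Lambda$, we have not tested it numerically, and we make no claim about its efficiency with few smoothing steps. Graded meshes and three-dimensional problems are not covered.
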